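# Five Cutoffs and Continuous Signals: Implementing Mean-Preserving Contractions of an Atomless Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

How complicated must a deterministic signal be to generate a given distribution of posterior means? For an atomless prior on the real line with finite mean, we show that every mean-preserving contraction is implemented by a signal whose contour sets each have at most five cutoffs, and hence consist of at most three intervals. For every such prior, four cutoffs fail on an open and dense set of targets. If the support of the target is an interval, our signal is a continuous function of the state, and continuous implementations are weakly dense among all martingale couplings. For priors on a compact interval with density bounded above and away from zero, a Lipschitz implementation exists exactly when the target's quantile function is Lipschitz.

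## 1 Introduction

Mean-based information design selects a distribution $G$ from the set $\mathrm{MPC}(F)$ of mean-preserving contractions of a prior $F$. To put this choice into effect without randomization, the designer needs a function $T$ of the state $X\sim F$ such that

$$T(X)\sim G\qquad\text{and}\qquad \mathbb E[X\mid T(X)]=T(X).\tag{1}$$

Throughout, $F$ is atomless and has a finite mean. A Borel solution of (1) then exists (Nutz, Wang and Zhang 2024), but it can be hard to describe. A receiver with threshold $s$ acts on the contour set $\{T\ge s\}$. Under the barcode signal of those authors, this set can have infinitely many pieces even when $F$ and $G$ are normal.

Sun (2026) characterizes the targets for which, within each non-separating interval, the lower or the upper contour sets can all be single intervals. This condition can fail, and it does fail for normal distributions. We ask how many intervals are needed in general. For one threshold taken alone, one interval is enough. The difficulty is that the sets used for different thresholds must be nested, and it is not evident that any finite number will do.

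The answer is three. More precisely, every target has an implementation whose contour sets have at most five cutoffs (Theorem 1). For every prior, four cutoffs are insufficient on an open and dense set of targets (Theorem 2). In particular, the targets with a contour nested-interval implementation are nowhere dense.

The same signal is continuous whenever the support of $G$ is an interval. The target may have atoms, a singular part, or infinitely many non-separating intervals. Under this support condition, every stochastic experiment that induces $G$ is also a weak limit of continuous deterministic signals that induce exactly $G$ (Theorem 3). For priors on $[0,1]$ with density bounded above and away from zero, we characterize the targets that have a Lipschitz implementation (Theorem 4).

The construction has two steps. We first select a chain of *checkpoints*, at which the lower contour set is a half-line together with one interval. We then pass from each checkpoint to the next by closing the old gap while a new interval grows. Both sets of endpoints are present during this passage, which accounts for the five cutoffs.

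**Related literature.** The closest papers are Sun (2026), Nutz, Wang and Zhang (2024), and Hobson and Norgilas (2023). Nutz, Wang and Zhang prove that Borel solutions of (1) exist and are weakly dense among martingale couplings. Theorems 1 and 3 strengthen both statements to continuous maps when the target has connected support. Hobson and Norgilas construct an injective coupling from countably many curtain couplings, and Ercan (2026) studies backward Monge approximation in higher dimensions. To our knowledge, earlier work gives neither a universal bound on contour sets nor a general existence theorem for continuous solutions of (1).

Interval structures also arise as solutions of particular design problems. Examples include nested acceptance sets (Guo and Shmaya 2019), bi-pooling (Kleiner, Moldovanu and Strack 2021; Arieli et al. 2023), and laminar partitions (Candogan and Strack 2023). Bacchiocchi, Cesari and Colomboni (2026) study the loss from using interval partitions. Our bound holds for every feasible target, so it does not depend on the objective.

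Several of our tools are known. The decomposition into irreducible components and the nested shadows of an atom come from Beiglböck and Juillet (2016). Labeling messages by quantile ranks follows Beiglböck and Juillet (2021) and Hobson and Norgilas (2023). Jourdain and Margheriti (2020) build martingale couplings from differences of quantile functions. Contour sets made of a half-line and an interval appear in an example of Hobson and Neuberger (2012).

Section 2 states the cutoff theorems, and Section 3 gives the construction. Section 4 studies continuous signals further. Section 5 contains two applications, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Five-cutoff implementation

A Borel map $T:\mathbb R\to\mathbb R$ *implements* $G$ if it satisfies (1). A *martingale coupling* of $G$ and $F$ is the law of a pair $(M,X)$ with $M\sim G$, $X\sim F$ and $\mathbb E[X\mid M]=M$. One exists if and only if $G\in\mathrm{MPC}(F)$ (Strassen 1965). We give $\mathrm{MPC}(F)$ the topology of weak convergence.

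**Definition 1.** A Borel set $A$ *has at most $k$ cutoffs* if $\mathbb R$ can be partitioned into at most $k+1$ intervals, on each of which $\mathbf 1_A$ is $F$-a.e. constant. A map $T$ is a *$k$-cutoff signal* if every set $\{T\le s\}$ has at most $k$ cutoffs.

Sets with at most $k$ cutoffs form a class closed under complements and under convergence in probability. The sets $\{T\ge s\}$ of a $k$-cutoff signal therefore obey the same bound. When $k=5$, every lower and every upper contour set is, up to a null set, a union of at most three intervals.

**Theorem 1 (Five cutoffs suffice).** *Let $F$ be atomless with finite mean. Every $G\in\mathrm{MPC}(F)$ is implemented by a five-cutoff signal $T$ with the following properties.*

1. *If $\operatorname{supp}G$ is an interval, then $T$ is continuous on $\mathbb R$.*
2. *If $G$ is atomless and $\operatorname{supp}F$ is an interval, then $T$ takes each value at most five times on $\operatorname{supp}F$.*

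*Proof.* See Section 3. ∎

**Theorem 2 (Four cutoffs generically fail).** *Let $F$ be atomless with finite mean. The targets that no four-cutoff signal implements form an open and dense subset of $\mathrm{MPC}(F)$.*

*Proof.* See Appendix A.1. ∎

A contour nested-interval experiment in the sense of Sun (2026) is a three-cutoff signal. Indeed, each set $\{T\le s\}$, or its complement, is a half-line together with at most one interval. This gives the following corollary.

**Corollary 1.** *For every atomless $F$ with finite mean, the targets that have a contour nested-interval implementation are nowhere dense in $\mathrm{MPC}(F)$.*

**Implication of Theorems 1 and 2.** Suppose that a designer cares only about the distribution of posterior means. She loses nothing by requiring that every threshold receiver act on at most three intervals of states. Allowing only two intervals excludes an open and dense set of targets. Counting within non-separating intervals does not lower the universal bound, because targets with a single non-separating interval are dense (contract any target slightly toward its mean).

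**Remark.** When $\operatorname{supp}F$ is an interval, the condition in part 1 of Theorem 1 is necessary for any continuous implementation. In that case $\operatorname{supp}G$ is the closure of the connected set $T(\operatorname{supp}F)$.

## 3 How is a five-cutoff signal built?

Let $q$ and $r$ be the left-continuous quantile functions of $F$ and $G$. Extend them to $0$ and $1$ by their limits, which may be infinite. Since $F$ is continuous, $q$ is strictly increasing, and for every real $s$,

$$q<s\ \text{ on }(0,F(s)),\qquad q>s\ \text{ on }(F(s),1).\tag{2}$$

The condition $G\in\mathrm{MPC}(F)$ is equivalent to

$$\Delta(u):=\int_0^u(r-q)\ge0\ \text{ for all }u\in[0,1],\qquad \Delta(1)=0.$$

Write $|A|$ for Lebesgue measure. A Borel map $\tau:[0,1]\to[0,1]$ is a *rank implementation* if

$$|\{\tau\le u\}|=u\quad\text{and}\quad\int_{\{\tau\le u\}}q=\int_0^u r\qquad\text{for all }u\in[0,1].\tag{3}$$

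**Proposition 1.** *For atomless $F$ with finite mean and $G\in\mathrm{MPC}(F)$, there is a continuous rank implementation $\tau$ that fixes $0$ and $1$, takes each value at most five times, and makes $r\circ\tau$ finite on $(0,1)$.*

*Proof of Theorem 1.* Set $T=r\circ\tau\circ F$. This is finite where $0<F<1$. If $F(x)=0$ for some real $x$, the prior is bounded below, so $r(0)$ is finite. The case $F(x)=1$ is symmetric.

The variable $U=F(X)$ is uniform, and $X=q(U)$ almost surely. By (3), $\tau(U)$ is uniform and $\mathbb E[X\mid\tau(U)]=r(\tau(U))$. This gives (1).

Up to a null set, $\{T\le s\}=\{\tau\circ F\le G(s)\}$. The continuous function $\tau-G(s)$ has at most five zeros, so this set has at most five cutoffs. If $\operatorname{supp}G$ is an interval, then $r$ is continuous, which gives part 1. Under the hypotheses of part 2, $r$ is injective and $F$ is injective on its support. ∎

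The rest of this section proves Proposition 1. Put $\tau(t)=t$ on $\{\Delta=0\}$, and fix a component $(\alpha,\beta)$ of $\{\Delta>0\}$.

### 3.1 A chain of checkpoints

A *checkpoint* is a tuple $P=(u,s,a,p,c)$, with $s\in\mathbb R$ and $\alpha\le a\le p\le c\le\beta$, such that:

- **(C1)** the set $A(P):=(\alpha,a)\cup(p,c)$ has length $u-\alpha$, and $\int_{A(P)}q=\int_\alpha^u r$;
- **(C2)** $r\le s$ on $(\alpha,u)$, and $r\ge s$ on $(u,\beta)$;
- **(C3)** $q<s$ on $(a,p)$, and $q>s$ on $(p,c)$.

Thus $A(P)$ is a candidate for the lower contour set at rank $u$. We call $P$ *interior* if $p=F(s)$ and

$$\alpha<a<\min(u,p)\le\max(u,p)<c<\beta .$$

We call it *initial* if it has the form $(\alpha,s,\alpha,t,t)$, and *terminal* if it has the form $(\beta,s,t,t,\beta)$, where $\alpha<t<\beta$.

**Lemma 1.** *There is a continuous path of checkpoints, indexed by an open interval, along which $u$ and $s$ are nondecreasing. It consists of a possibly empty stretch of initial checkpoints, an open stretch of interior checkpoints on which $u$ runs through $(\alpha,\beta)$, and a possibly empty stretch of terminal checkpoints. At the left end of the path $c\to\alpha$, and at its right end $a\to\beta$.*

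*Proof.* The pairs $(u,s)$ with $\alpha<u<\beta$ that satisfy (C2) form the completed graph of $r$. This is a continuous monotone curve, parametrized by $u+s$. Fix such a pair and put $p=F(s)$. Since $\Delta(u)>0$, the value $s$ lies strictly between the means of $q$ on $(\alpha,u)$ and on $(u,\beta)$. By (2), $\alpha<p<\beta$.

Set $a=u-h$ and $c=p+h$, where

$$h_0:=\max(0,u-p)\le h\le h_1:=\min(u-\alpha,\beta-p).$$

Note that $h_0<h_1$. Condition (C3) and the length condition in (C1) hold. The integral condition reads

$$\Psi(h):=\int_p^{p+h}q-\int_{u-h}^u q=\Delta(u).\tag{4}$$

The function $\Psi$ is continuous and strictly increasing, and $\Psi(h_0)=0$. At $h=h_1$, at least one of two cases holds.

- If $a=\alpha$, then the mean of $q$ on $A(P)=(p,c)$ exceeds $s$, while $r\le s$ on $(\alpha,u)$.
- If $c=\beta$, then the mean of $q$ on the complement $(a,p)$ is below $s$, while $r\ge s$ on $(u,\beta)$.

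Either way, $\Psi(h_1)>\Delta(u)$. So (4) has a unique root in $(h_0,h_1)$. It depends continuously on $(u,s)$ and defines an interior checkpoint.

At the right end of the curve, $u\to\beta$, $s\to\bar s:=r(\beta-)$, and $p\to\bar p:=F(\bar s)\le\beta$. Since $u<c<\beta$, we have $c\to\beta$, and so $a=u+p-c\to\bar p$. If $\bar p=\beta$, nothing more is needed. Otherwise $\bar s$ is finite, and we continue the path by the terminal checkpoints $(\beta,\bar s,t,t,\beta)$ for $\bar p\le t<\beta$. The left end is symmetric. ∎

Let $P'=(u',s',a',p',c')$ lie at or after $P$ on this path, with $P$ not terminal and $P'$ not initial. Let $m^-$ and $m^+$ be the means of $q$ on $[a,p]$ and on $[p',c']$. By (C3), $m^-<s\le s'<m^+$. Define

$$\theta(y)=\frac{y-m^-}{m^+-m^-},\qquad \varepsilon=\tfrac12\min\{\theta(s),\,1-\theta(s')\}\in(0,\tfrac14].$$

We say that $P$ is *linked* to $P'$ if

$$a'-c=\varepsilon\,(u'-u).\tag{5}$$

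Since $u<c$ and $a'<u'$, a linked pair satisfies $u<c<a'<u'$.

**Lemma 2.** *Every interior checkpoint on the path is linked to a later checkpoint, and some earlier checkpoint is linked to it.*

*Proof.* Fix an interior $P$. The quantity $a'-c-\varepsilon(u'-u)$ is continuous in $P'$ and negative at $P'=P$.

Let $m$ be the mean of $q$ on $(c,\beta)$. By (C1) and (C2), the set $(a,p)\cup(c,\beta)$ has length $\beta-u$, and the mean of $q$ on it is at least $s$. Hence

$$(s-m^-)(\beta-u)\le(m-m^-)(\beta-c).$$

At the right end of the path, $p'\ge a'\to\beta$, so eventually $m^+\ge m$. From then on,

$$\varepsilon(u'-u)\le\tfrac12\theta(s)(\beta-u)\le\tfrac12(\beta-c).$$

Meanwhile $a'-c\to\beta-c$. The intermediate value theorem gives (5). The second claim follows by reflection. ∎

Start from any interior checkpoint and apply Lemma 2 repeatedly in both directions. Stop in a direction when an initial or terminal checkpoint is reached. This produces a chain $(P_n)$ in which consecutive checkpoints are linked.

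The chain cannot accumulate at an interior checkpoint, since $a_{n+1}>c_n$ would force $a\ge c$ there. So if it does not stop on the right, then $u_n\to\beta$. If it does not stop on the left, then $u_n\to\alpha$.

### 3.2 Hills, bridges and valleys

For each link, define the *hill*, the *bridge* and the *valley* by

$$H_n=[a_n,p_n],\qquad B_n=[c_n,a_{n+1}],\qquad V_n=[p_{n+1},c_{n+1}].$$

These intervals tile the component in the order

$$\dots,\ H_n,\ V_{n-1},\ B_n,\ H_{n+1},\ V_n,\ B_{n+1},\ \dots$$

We call $H_n\cup B_n\cup V_n$ the $n$th *block*. Up to endpoints it equals $A(P_{n+1})\setminus A(P_n)$. By (C1), it has length $u_{n+1}-u_n$, and the integral of $q$ over it is $\int_{u_n}^{u_{n+1}}r$.

**Folding an interval.** Let $J$ be a closed interval on which $q$ has mean $m$, and put $\varphi(t)=\int_{F(m)}^t(q-m)$. On $J$, this function strictly decreases and then strictly increases, and it has equal values at the endpoints. Define

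$$\rho_J(t)=|\{t'\in J:\varphi(t')\le\varphi(t)\}|.$$

Then $\rho_J$ is continuous, falls strictly from $|J|$ to $0$, and rises strictly back to $|J|$. For $0<y\le|J|$, the set $\{\rho_J\le y\}$ is an interval of length $y$. The mean of $q$ on it is $m$, because $\varphi$ agrees at its endpoints.

**The map on one block.** Fix a link from $P$ to $P'$ and drop the index. For $v\in(u,u')$, put

$$x(v)=c+\varepsilon(v-u),\qquad\lambda^+(v)=\theta(r(v))-\varepsilon\,\theta\big(q(x(v))\big),\qquad\lambda^-(v)=1-\varepsilon-\lambda^+(v).$$

By (5), $x(v)$ sweeps the bridge. We have $s\le r(v)\le s'$ and $0<\theta(q(x(v)))<1$. Therefore

$$\lambda^+\ge\tfrac12\theta(s)\ge\varepsilon,\qquad \lambda^-\ge\tfrac12\big(1-\theta(s')\big)\ge\varepsilon.\tag{6}$$

The definitions also give

$$\lambda^-(v)\,m^-+\varepsilon\,q(x(v))+\lambda^+(v)\,m^+=r(v).\tag{7}$$

Let $\Lambda^\pm(v)=\int_u^v\lambda^\pm$. Since $\theta$ is affine with $\theta(m^-)=0$ and $\theta(m^+)=1$,

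$$\Lambda^+(u')=\int_{H\cup B\cup V}\theta(q)-\int_B\theta(q)=|V|.$$

Comparing lengths gives $\Lambda^-(u')=|H|$. We can therefore define

$$\tau=\begin{cases}(\Lambda^-)^{-1}\circ(|H|-\rho_H)&\text{on }H,\\ x^{-1}&\text{on }B,\\ (\Lambda^+)^{-1}\circ\rho_V&\text{on }V.\end{cases}\tag{8}$$

On the hill, $\tau$ rises from $u$ to $u'$ and returns. On the bridge, it rises from $u$ to $u'$. On the valley, it falls from $u'$ to $u$ and returns. All five branches are continuous and strictly monotone.

*Proof of Proposition 1.* **Implementation.** For $v\in(u,u')$, the set $\{\tau\le v\}$ meets the block in three parts:

- a subset of $H$ of length $\Lambda^-(v)$, on which $q$ has mean $m^-$;
- the interval $[c,x(v)]$;
- a subset of $V$ of length $\Lambda^+(v)$, on which $q$ has mean $m^+$.

Their total length is $v-u$. By (7), the integral of $q$ over them is $\int_u^v r$. Up to a null set, the rest of $\{\tau\le v\}$ is $[0,\alpha]\cup A(P)$. So (C1) and $\Delta(\alpha)=0$ give (3) at $v$, and also at every checkpoint level. If $\Delta(v)=0$, then $\{\tau\le v\}=[0,v]$ up to a null set, and (3) holds again.

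**Continuity.** Adjacent pieces agree, since $\tau=u_n$ at $a_n$, $p_n$ and $c_n$. If the chain stops on the right, the last valley ends at $\beta$ with value $\beta$. Otherwise $u_{n-1}\le\tau\le\beta$ on $[a_n,\beta)$, so $\tau(t)\to\beta$ as $t\uparrow\beta$. The left end is symmetric. Thus $\tau$ maps each closed component continuously into itself and fixes its endpoints. Only finitely many components exceed any given length. Hence $\tau$ is a uniform limit of continuous maps, each differing from the identity on finitely many components.

**Multiplicity.** A value in $(u_n,u_{n+1})$ is taken once on each of five branches. An interior checkpoint level $u_n$ is taken at $a_n$, $p_n$, $c_n$, the top of $H_{n-1}$, and the bottom of $V_n$.

A value $v$ with $\Delta(v)=0$ is taken at $v$ itself. Any other preimage lies in an adjacent component whose chain stops at $v$. A component on the left contributes two points: the top of its last hill and the left endpoint of its last valley. A component on the right likewise contributes two. The total is at most five.

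**Finiteness.** The value $0$ or $1$ is taken inside $(0,1)$ only if it is the level of an initial or terminal checkpoint. In that case $r$ is finite there. ∎

## 4 Continuous implementation

Payoffs may depend on the joint law of the posterior mean and the state. Continuous signals can approximate any such law while keeping the target exact.

**Theorem 3 (Density).** *Let $F$ be atomless with finite mean, and let $G\in\mathrm{MPC}(F)$ have an interval as its support. For every martingale coupling $\gamma$ of $G$ and $F$, there are continuous maps $T_k$ implementing $G$ such that the law of $(T_k(X),X)$ converges weakly to $\gamma$.*

*Proof.* See Appendix A.2. ∎

For such targets and any bounded continuous payoff $\pi$, the supremum of $\mathbb E[\pi(M,X)]$ over experiments inducing $G$ is therefore unchanged when only continuous deterministic signals are allowed. Theorem 3 places no bound on the number of cutoffs of $T_k$.

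A Lipschitz signal limits the effect of an error in measuring the state. The next result says when one exists.

**Theorem 4 (Lipschitz signals).** *Let $F$ be supported on $[0,1]$, with density between $1/\kappa$ and $\kappa$. For $G\in\mathrm{MPC}(F)$, the following are equivalent:*

- *(a) a Lipschitz signal implements $G$;*
- *(b) the quantile function of $G$ is Lipschitz;*
- *(c) a Lipschitz five-cutoff signal implements $G$.*

*Proof.* See Appendix A.3. ∎

Smooth densities do not allow us to replace "Lipschitz" with "differentiable."

**Proposition 2.** *Let $F$ be concentrated on an open interval $J$, with a density locally bounded away from zero on $J$. Let $G\ne F$ have a density that is locally bounded on $\mathbb R$. Then no implementation of $G$ is differentiable at every point of $J$.*

*Proof.* Suppose that $T$ is such an implementation and that $T'(x_0)=0$. As $d\downarrow0$, the interval $[x_0-d,x_0+d]$ has prior mass at least a constant times $d$. It is mapped into an interval of length $o(d)$ around $T(x_0)$, which has $G$-mass $o(d)$. This is impossible. So $T'$ never vanishes, and $T$ is injective by Rolle's theorem. Then $T(X)=\mathbb E[X\mid T(X)]=X$, so $G=F$. ∎

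## 5 Applications

### 5.1 Normal learning

Observing a standard normal state with independent normal noise induces a target $N(0,\sigma^2)$ with $0<\sigma<1$. Sun (2026) shows that this target has no contour nested-interval implementation. The barcode signal in Example 2 of that paper jumps infinitely often, and its contour set $\{T\le0\}$ has infinitely many pieces.

By Theorem 1, a continuous function of the state induces the same target. Each message pools at most five states, and each threshold receiver acts on at most three intervals. By Proposition 2, no everywhere differentiable function implements this target.

### 5.2 Truth-or-nothing disclosure

Let $F$ be uniform on $[0,1]$. Consider the experiment that reveals the state with probability $1/N$ and is silent otherwise. It induces

$$G_N=\tfrac1N\,F+\big(1-\tfrac1N\big)\,\delta_{1/2}.$$

The quantile function of $G_N$ is $N$-Lipschitz, so slope $N$ is enough to achieve $T(X)\sim G_N$. The conditional-mean requirement in (1) raises the necessary slope by an unbounded factor.

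**Proposition 3.** *Under the uniform prior, and with no restriction on cutoffs, the least Lipschitz constant of an implementation of $G_N$ is*

$$\Theta\!\left(\frac{N\log N}{\log\log N}\right)\qquad\text{as }N\to\infty.$$

*Proof.* See Appendix A.4. ∎

## 6 Conclusion

For an atomless prior with finite mean, five cutoffs per contour set implement every feasible distribution of posterior means, and generic targets need all five. When the target has connected support, the signal can also be continuous.

One quantitative question remains open. Under the uniform prior, we do not know whether the rate in Proposition 3 is the worst possible among all targets with an $N$-Lipschitz quantile function.

## Appendix A: Omitted proofs

### A.1 Proof of Theorem 2

Let $\mathcal C$ be the set of targets implemented by four-cutoff signals. We show that $\mathcal C$ is closed and has empty interior.

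**Closedness.** Let four-cutoff signals $T_n$ implement $G_n\to G$. The ranks of the cutoffs lie in $[0,1]$. So along a diagonal subsequence, $\mathbf 1_{\{T_n\le s\}}$ converges $F$-a.e. for every rational $s$. It follows that $T_n$ converges a.e. to an extended real function $T$.

The variables $T_n(X)$ are conditional expectations of $X$, so they are uniformly integrable and converge in $L^1$. Hence $T(X)\sim G$. For bounded continuous $\psi$, the identity $\mathbb E[(X-T_n(X))\psi(T_n(X))]=0$ passes to the limit. Thus $T$ implements $G$.

If $s$ is not an atom of $G$, then $\{T_n\le s\}$ converges in probability to $\{T\le s\}$, which therefore has at most four cutoffs. Decreasing limits cover the remaining $s$.

**Approximating a given target.** Fix $G$ and a small $t>0$. Put $Q(u)=\int_0^uq$ and $R(u)=\int_0^ur$. Let $R_t$ be the greatest convex minorant of the function equal to $Q$ on $[0,t]$ and to $R$ on $(t,1]$. Then

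$$\max\Big\{Q,\ R-\max_{[0,t]}\Delta\Big\}\le R_t\le R,\qquad R_t=Q\ \text{ on }[0,t].$$

So the left derivative of $R_t$ is the quantile function of a feasible target, and it equals $q$ on $(0,t)$. As $t\downarrow0$, $R_t\to R$ uniformly. By convexity the derivatives converge a.e., so these targets converge to $G$.

Choose $0<\alpha<\beta<t$. Let $q_1$ be the mean of $q$ on $(\alpha,\beta)$. Let $q_2$ be the step function obtained by averaging $q$ on each half of that interval. For $0<\eta\le\frac12$, replace the quantile function on $(\alpha,\beta)$ by

$$(1-\eta)\,\frac{q+q_2}{2}+\eta\,q_1.$$

This moves probability at most $t$. From now on, $r$ and $\Delta$ refer to the modified target. It is feasible, $r$ is strictly increasing on $(0,t)$, $\Delta(\alpha)=\Delta(\beta)=0$, and $\Delta>0$ on $(\alpha,\beta)$.

Let $u_1<u_0<u_2$ divide $(\alpha,\beta)$ into quarters. There is $e>0$, independent of $\eta$, such that

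$$\Delta(u_1),\Delta(u_2)\ge e,\qquad\text{while}\qquad\Delta(u_0)\to0\ \text{ as }\eta\to0.\tag{9}$$

It suffices to show that the modified target lies outside $\mathcal C$ for small $\eta$.

**The obstruction.** Suppose that a four-cutoff signal $T$ implements it. For $u\in[\alpha,\beta]$, let $A_u=\{T\circ q\le r(u)\}\subseteq(0,1)$. These sets increase with $u$, and

$$|A_u|=u,\qquad\int_{A_u}q=\int_0^uq+\Delta(u).$$

All set identities below hold up to null sets. Since $q$ is strictly increasing, $A_\alpha=(0,\alpha)$ and $A_\beta=(0,\beta)$. For $\alpha<u<\beta$, the indicator of $A_u$ thus starts at one and ends at zero, so it has an odd number of jumps. A single jump would give $\Delta(u)=0$. Hence

$$A_u=(0,a)\cup(b,c),\qquad\alpha\le a<b<c\le\beta,$$

for a unique triple $(a,b,c)$. The triple is continuous in $u$: if $u'\to u$, every limit point of the triples of $A_{u'}$ represents $A_u$.

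Take $u<u'$ in a small neighborhood of a given point. The gap $(a',b')$ avoids $A_u$ and overlaps $(a,b)$, so it lies inside $(a,b)$. Similarly $(b,c)\subseteq(b',c')$. Therefore $w:=b-a$ is nonincreasing and $h:=c-b$ is nondecreasing throughout $(\alpha,\beta)$.

Since $u=a+h$,

$$\Delta(u)=\int_a^{a+h}\big(q(z+w)-q(z)\big)\,dz=\int_a^{a+w}\big(q(z+h)-q(z)\big)\,dz.$$

Hence $\Delta(u)\le(q(\beta)-q(\alpha))\min(w,h)$. Put $d=e/(q(\beta)-q(\alpha))$. Then $h(u_0)\ge h(u_1)\ge d$ and $w(u_0)\ge w(u_2)\ge d$. Consequently,

$$\Delta(u_0)\ge\min_{\alpha\le a\le\beta-2d}\int_a^{a+d}\big(q(z+d)-q(z)\big)\,dz>0.$$

This bound does not depend on $\eta$, which contradicts (9) for small $\eta$. ∎

### A.2 Proof of Theorem 3

We use the following stability theorem of Beiglböck, Jourdain, Margheriti and Pammer (2022).

> Let $\mu_k\le_{cx}\nu_k$ be probability measures on $\mathbb R$ that converge to $\mu$ and $\nu$ in the Wasserstein distance $\mathcal W_1$. Then every martingale coupling of $\mu$ and $\nu$ is a weak limit of martingale couplings of $\mu_k$ and $\nu_k$.

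Write $I_\nu(z)=\int(z-x)_+\,d\nu(x)$ for the integrated cdf of $\nu$.

**Step 1: Reduction to one component.** Realize $\gamma$ as the law of $(r(Z),q(U))$, with $Z$ and $U$ uniform and $\mathbb E[q(U)\mid Z]=r(Z)$. If $\Delta(u)=0$, then $\mathbb E[q(U)\mathbf 1_{\{Z\le u\}}]=\int_0^uq$. Strict monotonicity of $q$ forces $\{Z\le u\}=\{U\le u\}$ almost surely.

Apply this to a countable dense subset of $\{\Delta=0\}$ that contains all endpoints of components. Almost surely, $Z$ and $U$ either coincide or lie in the same component.

It therefore suffices to approximate the conditional law $\gamma^\circ$ on each component $(\alpha,\beta)$. We do so by modifying the map $\tau$ of Section 3 on finitely many blocks. Each modification will be a continuous self-map of $[\alpha,\beta]$ that fixes the endpoints and keeps $r\circ\tau$ finite. The modified maps glue as before, and dominated convergence handles the sum over components.

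**Step 2: Approximation by finitely many cells.** Let $W$ be a union of finitely many consecutive blocks. Let $(u_-,s_-)$ and $(u_+,s_+)$ be the values of $(u,s)$ at its first and last checkpoints, and put $K=[u_-,u_+]$. Let $\mu_W$ be the law of $r$ under the uniform distribution on $K$. Let $\nu_W$ be the law of $q$ under the uniform distribution on $W$.

The map $\tau$ gives a martingale coupling of these two laws. Each $z\in[s_-,s_+]$ belongs to the range $[s,s']$ of some block. By (C3) and (6), the messages of that block put positive probability strictly on each side of $z$. Jensen's inequality is strict for these messages, so $I_{\nu_W}>I_{\mu_W}$ on $[s_-,s_+]$.

Cut $W$ into finitely many intervals $J_i$, and let $y_i$ be the mean of $q$ on $J_i$. Let $\hat\nu$ put mass $|J_i|/|W|$ on $y_i$. As the mesh shrinks, the step function with values $y_i$ converges to $q$ in $L^1(W)$. For a fine partition we thus have

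$$I_{\hat\nu}>I_{\mu_W}\quad\text{on }[s_-,s_+].\tag{10}$$

Outside this interval, $I_{\mu_W}(z)=(z-\bar m)_+$, where $\bar m$ is the common mean. This is a lower bound for the integrated cdf of every law with mean $\bar m$. So any law with that mean which satisfies (10) dominates $\mu_W$ in convex order.

Inequality (10) also gives $\min_iy_i<s_-$ and $\max_iy_i>s_+$. Hence there is a mean-preserving kernel from $[s_-,s_+]$ to $\{y_i\}$ with all probabilities positive. To obtain one, put a small weight on every point and divide the rest between the two extremes. Let $\nu_1$ be the image of $\mu_W$ under this kernel.

For small $\eta>0$, the measure $(\hat\nu-\eta\nu_1)/(1-\eta)$ is a probability law with mean $\bar m$ that satisfies (10). Couple it with $\mu_W$ by Strassen's theorem, and mix in the kernel with weight $\eta$. The result is a martingale coupling of $\mu_W$ and $\hat\nu$ whose conditional probabilities are all positive. By further mixing, such *positive* couplings are dense among the martingale couplings of this pair.

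Now let $W$ exhaust the component, and let the mesh tend to zero sufficiently fast. Then $\mu_W$ and $\hat\nu$ converge in $\mathcal W_1$ to the marginals of $\gamma^\circ$. By the stability theorem, $\gamma^\circ$ is a weak limit of positive couplings.

**Step 3: Realizing a positive coupling.** For $v\in K$, let $\lambda_i(v)$ be the conditional probability of $y_i$ given the mean $r(v)$. Almost everywhere, $\lambda_i>0$, $\sum_i\lambda_i=1$ and $\sum_i\lambda_iy_i=r$. Also $\int_K\lambda_i=|J_i|$. On each cell $J_i$ we compose three continuous maps.

1. Apply Proposition 1 to the prior restricted to $J_i$ and the target $\delta_{y_i}$. This gives a uniformly distributed map $\omega_i:J_i\to[0,1]$, with endpoint values $0$ and $1$, such that the conditional mean of $q$ given $\omega_i$ is $y_i$.
2. For any $e_0,e_1\in[0,1]$, there is a continuous measure-preserving map $\zeta_i$ of $[0,1]$ with $\zeta_i(0)=e_0$ and $\zeta_i(1)=e_1$. It travels from $e_0$ down to $0$, up to $1$, and down to $e_1$. Its speed at each height equals the number of legs covering that height.
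3. The map $\Lambda_i(v)=|J_i|^{-1}\int_{u_-}^v\lambda_i$ is a homeomorphism from $K$ onto $[0,1]$.

Set $\tilde\tau=\Lambda_i^{-1}\circ\zeta_i\circ\omega_i$ on $J_i$, choosing $e_0$ and $e_1$ so that $\tilde\tau=\tau$ at the endpoints of $J_i$. Keep $\tilde\tau=\tau$ off $W$. Then $\tilde\tau$ is continuous, and $r\circ\tilde\tau$ is bounded on $W$. For Borel $D\subseteq K$,

$$|W\cap\{\tilde\tau\in D\}|=\int_D\sum_i\lambda_i=|D|,\qquad\int_{W\cap\{\tilde\tau\in D\}}q=\int_D\sum_i\lambda_iy_i=\int_Dr.$$

So $\tilde\tau$ is a rank implementation.

On $W$, the law of $(r\circ\tilde\tau,q)$ becomes the given positive coupling when $q$ is replaced by its cell means. Along the sequence in Step 2, the $L^1$ error of this replacement tends to zero, and so does $|(\alpha,\beta)\setminus W|$. The induced laws therefore converge to $\gamma^\circ$. Since $r$ is continuous, the resulting signals $r\circ\tilde\tau\circ F$ are continuous. ∎

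### A.3 Proof of Theorem 4

Clearly (c) implies (a).

**(a) ⇒ (b).** Let $T$ be $L$-Lipschitz. Then $\operatorname{supp}G=T([0,1])$. If $r(v)<r(v')$, the preimage of $(r(v),r(v'))$ contains a subinterval of $[0,1]$ of length at least $(r(v')-r(v))/L$. Its prior mass is at most $v'-v$. So $r$ is $\kappa L$-Lipschitz.

**(b) ⇒ (c).** It suffices to show that the map $\tau$ of Section 3 is Lipschitz. The slopes of $q$ lie in $[1/\kappa,\kappa]$, and $\Delta'=r-q$ is Lipschitz. Constants implicit in $\lesssim$ and $\asymp$ will be uniform over all blocks of all components.

*Boundary blocks.* An initial checkpoint requires $\Delta'(\alpha)>0$. This forces $\alpha=0$, since $\Delta'$ vanishes at interior zeros of $\Delta$. Terminal checkpoints are symmetric. So at most two blocks in total involve a checkpoint that is not interior.

If $\Delta'(0)>0$, each interior checkpoint $P_n$ of the first component satisfies $u_{n+1}>p_n\ge F(r(0))>0$. That chain therefore stops on the left, and the interior checkpoint levels in use stay away from $0$. If instead $\Delta'(0)=0$, then $|\Delta'(u)|\lesssim u$ for all $u$. The same alternatives hold at $1$.

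*Checkpoints are balanced.* By the previous paragraph, there is $C\ge\operatorname{Lip}(\Delta')$, $C>0$, such that $|\Delta'(u)|\le C\min(u,1-u)$ at every interior checkpoint in use. Thus $u-\Delta'(u)/C\in[0,1]$, and the standard argument for Glaeser's inequality gives

$$0\le\Delta\big(u-\Delta'(u)/C\big)\le\Delta(u)-\frac{\Delta'(u)^2}{2C}.$$

Put $w=p-a$ and $h=c-p$. By (4), $\Delta(u)\le\kappa wh$. Also $|w-h|=|F(r(u))-u|\le\kappa|\Delta'(u)|$. Hence $(w-h)^2\le2C\kappa^3wh$, and so $w\asymp h$.

*Weights are bounded below.* Consider a block between two interior checkpoints. Its length is $\ell=w+|B|+h'$, with $|B|\le\ell/4$. We have

$$m^+-m^-\le\kappa(\ell+h+w')\lesssim\ell,\qquad s-m^-\ge\frac{w}{2\kappa},\qquad m^+-s'\ge\frac{h'}{2\kappa}.$$

Thus $\theta(s)\gtrsim w/\ell$ and $1-\theta(s')\gtrsim h'/\ell$. Integrating (6) gives $h'\ge\ell\,\theta(s)/2\gtrsim w$, and likewise $w\gtrsim h'$. So $w\asymp h'\asymp\ell$ and $\varepsilon\gtrsim1$. The at most two boundary blocks also have $\varepsilon>0$. Therefore $\varepsilon\ge\varepsilon_*>0$ on every block.

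*Folds are Lipschitz.* Let $t_0$ minimize $\varphi$. Then $|t-t_0|/\kappa\le|\varphi'(t)|\le\kappa|t-t_0|$. Let $t^*$ be the other point with $\varphi(t^*)=\varphi(t)$. Integrating these bounds gives $|t-t_0|\le\kappa|t^*-t_0|$, so $|dt^*/dt|\le\kappa^3$. Hence $\rho_J(t)=|t-t^*|$ is $(1+\kappa^3)$-Lipschitz.

By (6) and (8), $\tau$ is $(1+\kappa^3)/\varepsilon_*$-Lipschitz on every piece, and hence on every closed component. It is the identity on $\{\Delta=0\}$, so the same bound holds on $[0,1]$. ∎

### A.4 Proof of Proposition 3

**Lower bound.** Let $T$ implement $G_N$ with Lipschitz constant $KN$. The set where $T'$ vanishes or fails to exist has a Lebesgue-null image. Since $G_N$ is absolutely continuous away from $1/2$, the part of that set where $T\ne1/2$ is null. The area formula and (1) then give, for almost every $s\in(0,1/2)$,

$$\sum_{T(x)=s}\frac{N}{|T'(x)|}=1,\qquad\sum_{T(x)=s}\frac{N\,x}{|T'(x)|}=s.$$

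Call such $s$ *regular*. Each weight $N/|T'(x)|$ is at least $1/K$. So $K\ge1$, and a regular level $s$ has at most $K$ preimages. All of them are at most $Ks$, and one of them is at least $s$.

Choose $s_0$ so that all the levels $s_j=s_0(3K)^{-j}$, $j\ge0$, are regular. Pick $x_j\in[s_j,Ks_j]$ with $T(x_j)=s_j$. Then $x_j-x_{j+1}\ge2s_j/3$.

The set $\{T<s_0\}$ has length $s_0/N$. If $j\ge1$ and $(3K)^j<2N/3$, the interval $(x_{j+1},x_j)$ is longer than this set. By continuity it contains a preimage of $s_0$. These intervals are disjoint, and $s_0$ has at most $K$ preimages. Therefore $(3K)^{K+1}\ge2N/3$, which gives $K\ge(1-o(1))\log N/\log\log N$.

**Upper bound.** For large $N$, put

$$R=\frac{\log N}{\log\log N},\qquad n=1+\log_R(32N),\qquad\eta=\frac1{16n},\qquad y_j=\tfrac34R^{-j}.$$

Then $n=O(R)$. Fix an integer $J\ge1$ and let $s_0=y_{J+1}/4$.

As $s$ rises from $s_0$ to $1/2$, we grow the set $\{T\le s\}$ at total speed $1/N$. It consists of a *front* $[0,x]$, with $x=0$ initially, and of *valleys*, which are intervals centered at the points $y_j$ for $0\le j\le J$. Valley $j$ opens at $s=y_{j+1}/4$. When the front reaches a valley, it absorbs that valley and continues from the valley's right endpoint.

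The most recently opened valley, centered at $y_j$, receives the share

$$\lambda=\frac{s-x-\eta\sum_i(y_i-x)}{y_j-x}$$

of the growth, where the sum runs over the older valleys not yet absorbed. Each of those receives the share $\eta$, and the front receives the rest. With these shares, the states added at level $s$ have mean $s$. There are finitely many openings and absorptions, and between them $x$ solves a smooth differential equation. We check three points.

*The share $\lambda$ is bounded.* We have $x\le s/N$ and $\sum_iy_i\le2y_{j+1}\le8s$. Hence

$$\frac1{8R}\le\frac{s}{2y_j}\le\lambda\le\frac{s}{y_j}.$$

The last quantity is at most $1/4$ for $j\ge1$, and at most $2/3$ for $j=0$.

*The front keeps a share above $1/4$.* Suppose that its share has been at least $1/4$ so far. Older valleys exist only when $s\ge Rs_0$, and then $x\ge(s-s_0)/(4N)\ge s/(8N)$. The unabsorbed ones have centers in $[s/(8N),4s]$, so there are at most $n$ of them. The front's share is thus at least $1-\frac23-\frac1{16}>\frac14$, and the bound persists.

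*Valleys do not collide.* An unabsorbed valley $j\ge1$ has never had a share above $1/4$. Its length is therefore at most $x\le y_j$, so it lies in $[y_j/2,3y_j/2]$. Valley $0$ has length at most $1/(2N)$. So the valleys are disjoint. The front does not reach the newest valley, because $x\le s/N<y_j/2$.

Assign to each state the level at which it enters. This defines a continuous $T$ on a finite union of intervals inside $[0,\frac18)\cup(\frac58,\frac78)$. It equals $1/2$ at all their endpoints other than $0$, and its slopes are at most $N\max(8R,16n)=O(NR)$.

Extend $T$ to the mirror image of this set by $T(1-x)=1-T(x)$, and put $T=1/2$ elsewhere. By symmetry, the states with $T=1/2$ have mean $1/2$. So $T$ implements the target with density $1/N$ on $[s_0,1-s_0]$ and its remaining mass at $1/2$.

Finally, let $J\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of these maps converges uniformly. The limit implements $G_N$ and has Lipschitz constant $O(NR)$. ∎
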